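\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hmargin=2cm,vmargin=2cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\def\R{\mathbb{R}}
\def\Rmax{\mathbb{R}_{\max}}

\title{Max-plus 2-norm Regression:\\
a short proof that finding descent directions is NP-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof of Hook's theorem that it is NP-hard to
decide whether the residual of a max-plus $2$-norm regression problem has a
descent direction at a given point. We reduce from set covering in such a way
that, for any real descent direction, the columns attaining the row maxima
yield a small enough cover. No rounding to $0/1$ directions is needed. We also
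prove Hook's statement about his original matrix, again without rounding.
\end{abstract}

\section{Introduction}

The max-plus semiring is the set $\Rmax=\R\cup\{-\infty\}$ with maximum as its
addition and ordinary addition as its multiplication. A matrix
$A\in\Rmax^{N\times d}$ therefore acts on $\bm{x}\in\Rmax^d$ by
\[
(A\otimes\bm{x})_i=\max_j\,(a_{ij}+x_j).
\]
Least squares fitting over this semiring takes the following form.

\begin{problem}\label{reg}
Given $A\in\Rmax^{N\times d}$ and a target $\bm{y}\in\R^N$, minimize the
residual
\[
R(\bm{x})=\|A\otimes\bm{x}-\bm{y}\|_2^2/2
\]
over $\bm{x}\in\Rmax^d$, where $R(\bm{x})=\infty$ if $A\otimes\bm{x}$ has an
entry equal to $-\infty$.
\end{problem}

One can also allow targets with entries $-\infty$. Hardness for finite targets
implies hardness in that larger class.

\subsection{Earlier work}

Hook \cite{hook17,hook19} studied Problem~\ref{reg} in order to identify
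max-plus linear dynamical systems with Gaussian noise. He proved that even
testing for a descent direction is NP-hard
\cite[Thm.~2.12 and Cor.~2.13]{hook19}. That proof, an earlier version of which
is in \cite[Section~6.1]{hook17}, is the only one we know of. It has two parts.
First, a real descent direction is replaced by one with entries in $\{0,1\}$.
This is done by decomposing it into level sets, as for the Lov\'asz extension
\cite{lovasz}, and showing with patterns of support and local maps that the
matrix acts linearly on the decomposition. Second, set covering is encoded on
$0/1$ vectors. One row for each pair of sets produces a quadratic in the number
of chosen sets, and a large weight forces every element to be covered.

The link between set covers and the columns that attain the maxima in a
max-plus equation is classical, see \cite{butkovic}. It underlies the hardness
of finding sparsest solutions \cite[Thm.~1]{tsiamis}. Nishida
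\cite[Thm.~3.3]{nishida} writes set covering as the minimization of
$\sum_j x_j$ under max-plus inequalities. For general piecewise affine
functions, testing local minimality was shown to be hard by Nesterov
\cite{nesterov}, and in the strong sense by Tian and So \cite{tian}. Those
results are not statements about the residual $R$, and we do not use them.

\subsection{This paper's contribution}

We remove the first part of Hook's proof altogether, and we remove the pairs,
the quadratic and the large weight from the second. What remains is the
expansion of a square and the single inequality \eqref{key}. The only result we
quote is the NP-hardness of set covering.

Section~\ref{main} contains the complete proof, followed by a small example.
Section~\ref{orig}, which is not needed for NP-hardness, proves
\cite[Thm.~2.12]{hook19} for the particular matrix used there.
Section~\ref{disc} compares the two reductions.

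\section{NP-hardness of finding descent directions}\label{main}

Call $\bm{z}\in\R^d$ a \emph{descent direction} at $\bm{x}$ if
$R(\bm{x}+\mu\bm{z})<R(\bm{x})$ for all sufficiently small $\mu>0$.

\begin{problem}\label{descent}
Given $A$, $\bm{y}$ and $\bm{x}$, whose finite entries are rational, decide
whether there is a descent direction at $\bm{x}$.
\end{problem}

Let $F_1,\dots,F_m$ be sets with union $\{1,\dots,n\}$, where $n\geq1$. A
\emph{cover} is a set $J\subseteq\{1,\dots,m\}$ with
$\bigcup_{j\in J}F_j=\{1,\dots,n\}$. Equivalently, $J$ meets each of the
non-empty sets
\[
S_i=\{j~:~i\in F_j\},\qquad i=1,\dots,n.
\]

\begin{problem}[Set covering]\label{cover}
Given $F_1,\dots,F_m$ and an integer $1<k<m$, decide whether there is a cover
of size at most $k$.
\end{problem}

Karp \cite{karp} proved that Problem~\ref{cover} is NP-hard. (The excluded
values of $k$ give trivial instances.) We begin with an elementary observation
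of Hook.

\begin{lemma}\label{square}
Let $A\in\{0,-\infty\}^{N\times d}$ have a zero in every row and let
$\bm{y}\in\R^N$. The descent directions at the zero vector $\underline{0}$ are
exactly the $\bm{z}\in\R^d$ for which
\[
f(\bm{z}):=\langle A\otimes\bm{z},\bm{y}\rangle>0.
\]
If $\sum_i y_i=0$, then adding a constant to all entries of $\bm{z}$ does not
change $f(\bm{z})$.
\end{lemma}

\begin{proof}
Each entry of $A\otimes\bm{z}$ is the maximum of some entries of $\bm{z}$. So
$A\otimes(\mu\bm{z})=\mu(A\otimes\bm{z})$ for $\mu\geq0$, and
\begin{equation}\label{expand}
R(\mu\bm{z})-R(\underline{0})=-\mu f(\bm{z})+\mu^2\|A\otimes\bm{z}\|_2^2/2 .
\end{equation}
This is negative for all small $\mu>0$ if $f(\bm{z})>0$, and is never negative
otherwise. Adding $t$ to all entries of $\bm{z}$ adds $t\sum_i y_i$ to
$f(\bm{z})$.
\end{proof}

\begin{theorem}\label{reduction}
Given an instance of Problem~\ref{cover}, let $A$ be the $(n+m+2)\times(m+1)$
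matrix with entries in $\{0,-\infty\}$ and columns indexed by $0,1,\dots,m$,
and let $\bm{y}$ be the target, specified by the following table.
\[
\begin{array}{l|c|c}
\text{rows} & \text{columns containing a zero} & \text{entry of }\bm{y}\\ \hline
\text{one for each } i=1,\dots,n & S_i & 1\\
\text{one for each } j=1,\dots,m & \{0,j\} & -1\\
\text{one row} & \{0\} & m-k-1\\
\text{one row} & \{0,1,\dots,m\} & k+1-n
\end{array}
\]
Then there is a descent direction at $\underline{0}$ if and only if there is a
cover of size at most $k$.
\end{theorem}

\begin{proof}
The entries of $\bm{y}$ sum to zero. By Lemma~\ref{square}, a descent direction
therefore exists if and only if $f(\bm{z})>0$ for some $\bm{z}$ whose largest
entry is $0$. For such $\bm{z}$ the last row contributes nothing, and
\begin{equation}\label{f}
f(\bm{z})=\sum_{i=1}^n\max_{j\in S_i}z_j
-\sum_{j=1}^m\max\{z_j-z_0,\,0\}-(k+1)z_0 .
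\end{equation}

Suppose that $J$ is a cover with $|J|\leq k$. Set $z_j=0$ for $j\in J$, and set
all other entries, including $z_0$, to $-1$. Then $f(\bm{z})=0-|J|+(k+1)>0$.

Conversely, suppose that $\bm{z}$ has largest entry $0$ and $f(\bm{z})>0$. For
each $i$ choose an index attaining $\max_{j\in S_i}z_j$. The set $J$ of chosen
indices is a cover. The first sum in \eqref{f} is at most $\sum_{j\in J}z_j$,
because its terms are non-positive and each $j\in J$ is chosen at least once.
The second sum is at least $\sum_{j\in J}(z_j-z_0)$. Hence
\begin{equation}\label{key}
0<f(\bm{z})\leq\sum_{j\in J}z_j-\sum_{j\in J}(z_j-z_0)-(k+1)z_0
=(|J|-k-1)\,z_0 .
\end{equation}
Since $z_0\leq0$, this forces $|J|\leq k$.
\end{proof}

\begin{corollary}[Hook]\label{hard}
Problem~\ref{descent} is NP-hard. This holds even when $\bm{x}=\underline{0}$,
the matrix has entries in $\{0,-\infty\}$ with a zero in every row, and the
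target has integer entries summing to zero.
\end{corollary}

\begin{proof}
The instance in Theorem~\ref{reduction} has these properties and can be written
down in polynomial time, and Problem~\ref{cover} is NP-hard.
\end{proof}

\begin{example}
Take $F_1=\{1,2\}$, $F_2=\{2,3\}$, $F_3=\{1,3\}$ and $k=2$, so that
$S_1=\{1,3\}$, $S_2=\{1,2\}$ and $S_3=\{2,3\}$. For
$\bm{z}=[z_0,z_1,z_2,z_3]^\top=[-1,0,-\frac14,-\frac34]^\top$ we have
\[
A\otimes\bm{z}=[0,0,-\tfrac14,0,-\tfrac14,-\tfrac34,-1,0]^\top,\qquad
\bm{y}=[1,1,1,-1,-1,-1,0,0]^\top .
\]
Thus $f(\bm{z})=\frac34$ and $\bm{z}$ is a descent direction. The first three
rows attain their maxima in columns $1$, $1$ and $2$, which gives the cover
$J=\{1,2\}$.
\end{example}

\section{The original instance}\label{orig}

Hook states his reduction as a theorem about one particular matrix. For
completeness we show that this statement can also be proved directly for real
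directions.

\begin{theorem}[{Hook \cite[Thm.~2.12]{hook19}}]\label{hookthm}
Given an instance of Problem~\ref{cover}, put $a=m(k+1)$ and $b=m-k-3/2$. Let
$A$, with entries in $\{0,-\infty\}$ and columns indexed by $1,\dots,m$, and
$\bm{y}$ be specified by the following table.
\[
\begin{array}{l|c|c}
\text{rows} & \text{columns containing a zero} & \text{entry of }\bm{y}\\ \hline
\text{one for each } i=1,\dots,n & S_i & a\\
\text{one for each } j=1,\dots,m & \{j\} & b\\
\text{one for each } 1\leq j<l\leq m & \{j,l\} & -2\\
\text{one row} & \{1,\dots,m\} & m(m-1)-na-mb
\end{array}
\]
Then there is a descent direction at $\underline{0}$ if and only if there is a
cover of size at most $k$.
\end{theorem}

\begin{proof}
The entries of $\bm{y}$ sum to zero, so by Lemma~\ref{square} we again need only
consider $\bm{z}$ with largest entry $0$. The construction treats the sets
symmetrically, so we may relabel them to make $0=z_1\geq\dots\geq z_m$. The pair
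rows then contribute $-2\sum_j(m-j)z_j$ to $f(\bm{z})$. Writing $c_j=2j-m-k-2$,
we obtain
\begin{equation}\label{fh}
f(\bm{z})=a\sum_{i=1}^n\max_{j\in S_i}z_j+\sum_{j=1}^m(c_j+\tfrac12)z_j .
\end{equation}

If there is a cover of size at most $k$, enlarge it to size $k$, and let
$\bm{z}$ be $0$ on it and $-1$ elsewhere. Then
$f(\bm{z})=-\sum_{j=k+1}^m(c_j+\frac12)=(m-k)/2>0$.

If there is none, take any $\bm{z}$ as above. Some $S_i$ misses
$\{1,\dots,k\}$, so the first term of \eqref{fh} is at most $az_{k+1}$. The
numbers $c_1,\dots,c_{k+1}$ are negative and sum to $-a$, so
$\sum_{j=1}^{k+1}c_jz_j\leq-az_{k+1}$. What is left of \eqref{fh} is
\[
\sum_{j=k+2}^m c_jz_j+\frac12\sum_{j=1}^m z_j
=\sum_{k+2\leq j<l\leq m}(z_l-z_j)+\frac12\sum_{j=1}^m z_j\leq0 .
\]
Adding the three bounds gives $f(\bm{z})\leq0$.
\end{proof}

\section{Discussion}\label{disc}

The table below compares the two proofs of NP-hardness.

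\begin{center}
\begin{tabular}{l|c|c}
 & Hook \cite{hook19} & Section~\ref{main}\\ \hline
rounding to $0/1$ directions & level set decomposition & none\\
patterns of support and local maps & used & not used\\
dependence of $f$ on the size of a cover & quadratic & linear\\
weight on the covering rows & $m(k+1)$ & $1$\\
number of rows & $n+m+\binom{m}{2}+1$ & $n+m+2$\\
number of columns & $m$ & $m+1$
\end{tabular}
\end{center}

The extra column is what allows a linear count. Without it, $f$ has to vanish
when all $m$ sets are chosen, since $\bm{z}$ is then constant, and Hook arranges
this through the second root of a quadratic. With it, choosing every set no
longer makes $\bm{z}$ constant.

Two consequences are immediate. First, in Theorem~\ref{reduction} we may replace
each row with target $t$ by $|t|$ copies with target $\operatorname{sign}(t)$.
This preserves $f$, so Corollary~\ref{hard} holds with every target entry equal
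to $\pm1$.

Second, if there is no descent direction then \eqref{expand} with $\mu=1$ shows
that $\underline{0}$ minimizes $R$ over $\R^d$. It then minimizes $R$ over
$\Rmax^d$ as well. Indeed, if $R(\bm{x})<\infty$, raising the entries $-\infty$
of $\bm{x}$ to its smallest finite entry does not change $A\otimes\bm{x}$. On
our instances, therefore, $\underline{0}$ is a global minimum when no cover of
size at most $k$ exists, and is not even a local minimum when one does. So
testing either local or global minimality is coNP-hard, and solving
Problem~\ref{reg} is NP-hard.

\section*{Acknowledgement}

The hardness theorem and Lemma~\ref{square} are due to Hook, who credits Henning
Makholm with help in formulating the reduction. From that reduction we have kept
the choice of set covering, the rows $S_i$, and the row of zeros that makes the
target sum to zero. Adding a reference coordinate such as $z_0$ is the standard
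max-plus homogenization, see for example \cite[Section~3.1]{nishida}. Formula
\eqref{f} can be read as a homogeneous penalty form of the constrained program
in \cite[Thm.~3.3]{nishida}.

\end{document}
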